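# Optimal Vertex-by-Vertex Rounding for Median Problems with Few Extra Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Vitter showed that a fractional solution with $s$ medians in a metric space can be rounded to fewer than $(1+\epsilon)s$ medians so that every vertex is within $2(1+1/\epsilon)$ times its fractional distance of a median. We show that the factor 2 can be removed when $\epsilon\le 1/6$. The resulting factor $1+1/\epsilon$ is optimal, even on a line. As $\epsilon\to\infty$, we show that the optimal factor in metric spaces is $2+(1+o(1))/\epsilon$. In Euclidean space of any dimension, we obtain the factor $\sqrt2(1+1/\epsilon)$ with at most $(1+\epsilon)s$ medians, for every $\epsilon>0$.

We do not settle the question of Lin and Vitter on the worst-case ratio of total distances with exactly $s$ Euclidean medians. We show that the ratio, over all dimensions and all $s$, is $\sqrt2$ in the limiting case where one more median makes the total distance negligible.

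**Keywords:** median, linear programming, rounding, determinization, matching, metric space, Euclidean space.

## 1 Introduction

Let $V$ be a set of $n$ vertices with distances $c_{ij}\ge0$ that are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. Distinct vertices may coincide. For $U\subseteq V$, write $c(i,U)=\min_{j\in U}c_{ij}$. A *fractional solution of size $s$* is a pair $\widehat x,\widehat y$ satisfying

$$\sum_{j\in V}\widehat y_j=s,\qquad \sum_{j\in V}\widehat x_{ij}=1,\qquad 0\le \widehat x_{ij}\le \widehat y_j\qquad (i,j\in V).$$

In particular $s\ge1$. The *fractional distance* of vertex $i$ is $\widehat C_i=\sum_j c_{ij}\widehat x_{ij}$. We say that a median set $U$ has *stretch* $\gamma$ if

$$c(i,U)\le \gamma\,\widehat C_i\qquad\text{for every } i\in V.$$

Such a set is good for all weightings of the vertices at once.

The algorithm of Lin and Vitter [9] finds fewer than $(1+\epsilon)s$ medians with stretch $2(1+1/\epsilon)$. Their earlier algorithm [8] avoids the factor 2, but uses more medians by a logarithmic factor. Our main result is that neither loss is necessary for small $\epsilon$. It is proven in Section 2.

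**Theorem 1** *There is a deterministic polynomial-time algorithm that, given a fractional solution of size $s$ in a metric space and $0<\epsilon\le1/6$, outputs a set $U\subseteq\{j:\widehat y_j>0\}$ satisfying*

$$c(i,U)\le(1+1/\epsilon)\,\widehat C_i\qquad\text{for every } i\in V \tag{1}$$

*and*

$$|U|<(1+\epsilon)s. \tag{2}$$

*No smaller factor in (1) is valid for all instances, even if the vertices lie on a line and medians may be placed anywhere on it.*

Let $\gamma(\epsilon)$ be the least stretch that can always be achieved in metric spaces by a set $U\subseteq V$ satisfying (2). Theorem 1 gives $\gamma(\epsilon)=1+1/\epsilon$ for $\epsilon\le1/6$. The next theorem, proven in Section 3, shows that this formula fails for $\epsilon>1/2$, and it determines the behavior for large $\epsilon$.

**Theorem 2** *For every $\epsilon>0$ we have $\gamma(\epsilon)\ge 2+2/(1+2\epsilon)$. As $\epsilon\to\infty$,*

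$$\gamma(\epsilon)=2+\frac1\epsilon+O\!\left(\frac{\ln\epsilon}{\epsilon^2}\right),$$

*and a deterministic polynomial-time algorithm attains this bound.*

Section 4 treats Euclidean spaces. Let $D_k$ denote the least total distance $\sum_i c(i,U)$ over sets $U\subseteq V$ with $|U|\le k$.

**Theorem 3** *Let $V$ lie in a Euclidean space of any dimension, and let $\widehat x,\widehat y$ be a fractional solution of size $s$ with total distance $\widehat D=\sum_i\widehat C_i$.*

*(a) For every $\epsilon>0$, a set of at most $(1+\epsilon)s$ vertices with stretch $\sqrt2(1+1/\epsilon)$ can be found in deterministic polynomial time.*

*(b) If $s$ is an integer, then $D_s\le\sqrt2\,\widehat D+(1+\sqrt2)D_{s+1}$. The coefficient $\sqrt2$ of $\widehat D$ cannot be replaced by a smaller absolute constant, whatever constant multiplies $D_{s+1}$.*

The closest earlier work is that of Harris, Li, Pensyl, Srinivasan, and Trinh [7], who call this kind of rounding *determinization*. They obtain stretch $2(1+1/\epsilon)$, or the larger of this and 3 when medians must come from a given set, and they prove a lower bound tending to $1+1/\epsilon$. With no extra medians, their upper and lower bounds are $s+2$ and $s+1$. Theorem 1 closes the first gap for $\epsilon\le1/6$. With $\epsilon=1/s$, it closes the second for every integer $s\ge6$.

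For the *total* distance alone, far better factors than $1+1/\epsilon$ are known for small $\epsilon$. A constant factor is possible with $s$ medians [2,5]. With a constant number of extra medians, factors arbitrarily close to $1+2/e$ in metric spaces [11] and below $1.72$ in Euclidean spaces [4] have recently been announced. Those results bound sums or expectations, and do not give one median set with small stretch at every vertex.

Our algorithm applies the filtering of [8,9] at two levels. Small neighborhoods are made disjoint by a greedy choice, ordered by a sum of two radii as in Chudak and Shmoys [6]. Large neighborhoods may overlap, and a maximum matching decides which of them share a median. Covering two representatives with one center by means of a matching is an idea of Nagarajan, Schieber, and Shachnai [10]. The new step is to count the medians against the fractional solution with the Tutte–Berge formula. In that count, isolated representatives pay with their large neighborhoods and all others pay with their small ones.

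## 2 Metric Spaces

This section proves Theorem 1. Write $\widehat y(A)=\sum_{j\in A}\widehat y_j$. For a vertex $i$ and a level $0\le t<1$, define

$$q_i(t)=\min\Big\{r:\sum_{j:\,c_{ij}\le r}\widehat x_{ij}>t\Big\},\qquad V_i(t)=\{j:\widehat x_{ij}>0,\ c_{ij}\le q_i(t)\}.$$

The function $q_i$ is the quantile function of $c_{ij}$ when $j$ is drawn with probability $\widehat x_{ij}$. It is nondecreasing, the neighborhoods $V_i(t)$ are nested, and

$$\widehat y(V_i(t))>t,\qquad \widehat C_i=\int_0^1q_i(t)\,dt. \tag{3}$$

The following procedure takes a set $W\subseteq V$ and levels $0<\alpha\le\beta<1$.

**Procedure L$(W,\alpha,\beta)$.** Scan the vertices $i\in W$ in nondecreasing order of $q_i(\alpha)+q_i(\beta)$. Make $i$ a *leader* if $V_i(\alpha)$ is disjoint from $V_\ell(\alpha)$ for every earlier leader $\ell$.

**Algorithm P**

1. Set $m=1/(1+\epsilon)$, and run Procedure L$(V,2m/3,m)$.
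2. Form the graph $G$ on the leaders in which distinct $\ell,\ell'$ are adjacent when $V_\ell(m)\cap V_{\ell'}(m)\ne\emptyset$.
3. Find a maximum matching $M$ of $G$.
4. For each edge $\{\ell,\ell'\}$ of $M$, put one vertex of $V_\ell(m)\cap V_{\ell'}(m)$ into $U$.
5. For each unmatched leader $\ell$, put one vertex of $V_\ell(m)$ into $U$.

The algorithm runs in polynomial time, and every vertex $j$ that it chooses has $\widehat y_j>0$. We analyze it in four lemmas.

**Lemma 1** *If a set $U$ meets $V_\ell(\beta)$ for every leader $\ell$ of Procedure L$(W,\alpha,\beta)$, then $c(i,U)\le 2q_i(\alpha)+q_i(\beta)$ for every $i\in W$.*

*Proof:* For each $i\in W$ there are a leader $\ell$, scanned no later than $i$, and a vertex $j\in V_i(\alpha)\cap V_\ell(\alpha)$. (If $i$ is a leader, take $\ell=i$.) For $u\in U\cap V_\ell(\beta)$ we have

$$c_{iu}\le c_{ij}+c_{j\ell}+c_{\ell u}\le q_i(\alpha)+q_\ell(\alpha)+q_\ell(\beta)\le 2q_i(\alpha)+q_i(\beta),$$

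where the last step uses the order of the scan. □

The large radius occurs only once in this bound, which is what removes the factor 2.

**Lemma 2** *For every $\epsilon>0$, the output of Algorithm P has stretch*

$$\max\Big\{1+\frac1\epsilon,\ \frac{9(1+\epsilon)}{1+3\epsilon}\Big\}.$$

*Proof:* Fix $i$, and put $a=q_i(2m/3)$ and $b=q_i(m)$. By Lemma 1,

$$c(i,U)\le 3a+(b-a).$$

By (3) and the monotonicity of $q_i$,

$$\widehat C_i\ge \frac m3\,a+(1-m)b=\Big(1-\frac{2m}3\Big)a+(1-m)(b-a).$$

Both $a$ and $b-a$ are nonnegative. Comparing their coefficients gives

$$c(i,U)\le\max\Big\{\frac{3}{1-2m/3},\ \frac1{1-m}\Big\}\,\widehat C_i .$$

Substituting $m=1/(1+\epsilon)$ proves the lemma. □

**Lemma 3** *For every $\epsilon>0$, the output of Algorithm P satisfies $|U|<s/m$.*

*Proof:* Let $N$ be the number of leaders. Steps 4 and 5 give $|U|\le |M|+(N-2|M|)=N-|M|$.

The Tutte–Berge formula [3] states that there is a set $Z$ of vertices of $G$ with

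$$|M|=\tfrac12\big(N+|Z|-\mathrm{odd}(G-Z)\big),$$

where $\mathrm{odd}(G-Z)$ is the number of components of $G-Z$ of odd size. Hence

$$N-|M|=\tfrac12\big(N-|Z|+\mathrm{odd}(G-Z)\big)=\sum_K\big\lceil |K|/2\big\rceil, \tag{4}$$

where $K$ runs over the components of $G-Z$. There is at least one component, since $N-|M|\ge1$.

Put $W_K=\bigcup_{\ell\in K}V_\ell(m)$. These sets are pairwise disjoint, because a common vertex would give an edge between two components. We claim that

$$\widehat y(W_K)>m\big\lceil |K|/2\big\rceil. \tag{5}$$

If $|K|=1$, then (5) follows from (3). If $|K|\ge2$, then $W_K$ contains the pairwise disjoint sets $V_\ell(2m/3)$ for $\ell\in K$. Thus $\widehat y(W_K)>2m|K|/3$. The inequality $2k/3\ge\lceil k/2\rceil$ holds for $k=2$, and for $k\ge3$ it follows from $2k/3\ge(k+1)/2$. This proves (5).

Summing (5) over the components and using (4), we obtain $s>m(N-|M|)\ge m|U|$. □

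The next lemma is a version for the line of the lower bound in [7].

**Lemma 4** *Let $\epsilon>0$ and $0<\gamma<1+1/\epsilon$. There are vertices on a line and a fractional solution of size $s$ such that every set of points of the line with stretch $\gamma$ has more than $(1+\epsilon)s$ elements.*

*Proof:* Choose $0<\mu<1/(1+\epsilon)$ so close to $1/(1+\epsilon)$ that $\theta=\gamma(1-\mu)<1$. Choose $L>(1+\theta)/(1-\theta)$. Place vertices at $0,L,L^2,\dots,L^N$. Let $\widehat y$ be 1 at the origin and $\mu$ at every other vertex, so that $s=1+\mu N$.

Assign the origin to itself. Assign a fraction $\mu$ of the vertex at $L^t$ to itself and the rest to the origin. Its fractional distance is then $(1-\mu)L^t$.

A set with stretch $\gamma$ must contain the origin and meet each interval $[(1-\theta)L^t,(1+\theta)L^t]$ for $1\le t\le N$. These intervals are disjoint and avoid the origin. So the set has at least $N+1$ elements, which exceeds $(1+\epsilon)(1+\mu N)$ for large $N$. □

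Theorem 1 now follows. When $\epsilon\le1/6$ we have $9\epsilon\le1+3\epsilon$, so the maximum in Lemma 2 equals $1+1/\epsilon$. This gives (1). Lemma 3 gives (2), and Lemma 4 shows that the factor is optimal.

## 3 Metric Spaces with Many Extra Medians

This section proves Theorem 2. We begin with the lower bound.

**Lemma 5** *For every $\epsilon>0$, we have $\gamma(\epsilon)\ge2+2/(1+2\epsilon)$.*

*Proof:* Fix $0<\mu<1/(1+\epsilon)$. Take *centers* $f_1,\dots,f_N$ and a set $H$ of $2N$ *hubs*. For each $t\le N$ and each $N$-element set $T\subseteq H$, add a vertex $(t,T)$. Join it to $f_t$ by an edge of length 1, and to each hub in $T$ by an edge of length 2. Use shortest-path distances. *Group $t$* consists of $f_t$ and all vertices $(t,T)$.

Let $\widehat y$ be $\mu$ at each center, $(1-\mu)/N$ at each hub, and 0 elsewhere. Then $s=\mu N+2(1-\mu)$. Take $N$ so large that $s\ge1$ and $(1+\epsilon)s\le N$. Assign $(t,T)$ to $f_t$ and to the hubs in $T$, which gives it fractional distance $2-\mu$. Assign the centers and hubs in any feasible way.

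A set $U$ satisfying (2) has fewer than $N$ elements. So it misses some group $t$ and some $N$-element set $T\subseteq H$. Every vertex at distance less than 4 from $(t,T)$ belongs to group $t$ or to $T$. Hence $U$ cannot have stretch less than $4/(2-\mu)$. Letting $\mu$ tend to $1/(1+\epsilon)$ proves the lemma. □

For the upper bound, assume $\epsilon\ge20$ and put

$$\alpha=\epsilon^{-2},\qquad m=\frac1{\epsilon-1-4\ln\epsilon},\qquad R_i=\frac{4\,\widehat C_i}{2-m-\alpha}.$$

Then $0<\alpha<m<1/2$. Let $W_1=\{i:2q_i(m)\le R_i\}$ and $W_2=V\setminus W_1$.

**Lemma 6** *Every $i\in W_2$ satisfies $2q_i(\alpha)+q_i(1/2)\le R_i$.*

*Proof:* Suppose that $2q_i(\alpha)+q_i(1/2)>R_i$. Since $i\in W_2$, we also have $q_i(1/2)\ge q_i(m)>R_i/2$. By (3),

$$\begin{aligned}
\widehat C_i&\ge(m-\alpha)\,q_i(\alpha)+\big(\tfrac12-m\big)q_i(m)+\tfrac12\,q_i(\tfrac12)\\
&=\frac{m-\alpha}2\big(2q_i(\alpha)+q_i(\tfrac12)\big)+\big(\tfrac12-m\big)q_i(m)+\frac{1-m+\alpha}2\,q_i(\tfrac12)\\
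&>\Big(\frac{m-\alpha}2+\frac{1-2m}4+\frac{1-m+\alpha}4\Big)R_i\\
&=\frac{2-m-\alpha}4\,R_i=\widehat C_i ,
\end{aligned}$$

which is impossible. □

**Lemma 7** *A set $U_2$ with $|U_2|\le(2+4\ln\epsilon)s$ and $c(i,U_2)\le R_i$ for all $i\in W_2$ can be found in deterministic polynomial time.*

*Proof:* Run Procedure L$(W_2,\alpha,1/2)$. By (3) there are fewer than $s/\alpha$ leaders. By Lemmas 1 and 6, it suffices to meet $V_\ell(1/2)$ for each leader $\ell$.

Each of these sets has $\widehat y$-weight more than $1/2$. By averaging, some vertex lies in at least a fraction $1/(2s)$ of the sets not yet met. Choose such a vertex, and repeat for at most $\lceil2s\ln(1/\alpha)\rceil$ rounds. Fewer than $(s/\alpha)\cdot\alpha=s$ sets remain, and we choose one vertex from each. The number of vertices chosen is at most

$$2s\ln(1/\alpha)+1+s\le(2+4\ln\epsilon)s.\qquad\square$$

To finish the proof of Theorem 2, let $U_1$ be the set of leaders of Procedure L$(W_1,m,m)$. This is essentially the merging step of [9]. The neighborhoods $V_\ell(m)$ of the leaders are disjoint, so $|U_1|<s/m$. For each $i\in W_1$, the set $V_i(m)$ meets $V_\ell(m)$ for some leader $\ell$ with $q_\ell(m)\le q_i(m)$. Hence $c(i,U_1)\le2q_i(m)\le R_i$.

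The set $U_1\cup U_2$ therefore has fewer than $s/m+(2+4\ln\epsilon)s=(1+\epsilon)s$ elements, and it has stretch

$$\frac4{2-m-\alpha}=2+\frac1\epsilon+O\!\left(\frac{\ln\epsilon}{\epsilon^2}\right).$$

The lower bound in Lemma 5 is $2+1/\epsilon-O(\epsilon^{-2})$, so Theorem 2 follows.

The set $U_1$ may contain vertices with $\widehat y_j=0$, a feature stressed in [9]. Theorem 1 shows that such vertices are not needed for $\epsilon\le1/6$. They are needed for any stretch below 3. To see this, take $2N$ hubs with $\widehat y=1/N$, and for each $N$-element set of hubs add a vertex joined to them by edges of length 1. Then $s=2$, but any choice of at most $N$ hubs leaves some vertex with fractional distance 1 at distance at least 3.

## 4 Euclidean Spaces

This section proves Theorem 3. Both parts rest on a weighted form of the classical packing inequality of Blichfeldt and Rankin (see [12]). The same averaging of squared distances is used for clustering in [1].

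For a point $p$ and $R>0$, put $\varphi_{p,R}(z)=\max\{0,\,1-\|z-p\|/R\}$. Let $\varphi_{p,0}$ be the indicator function of $\{p\}$.

**Lemma 8** *Let $p_1,\dots,p_k$ be distinct points, and let $R_1,\dots,R_k\ge0$ satisfy $\|p_a-p_b\|^2\ge R_a^2+R_b^2$ whenever $a\ne b$. Then $\sum_a\varphi_{p_a,R_a}(z)\le1$ for every point $z$.*

*Proof:* If $z=p_a$ with $R_a=0$, then all other terms vanish. Otherwise discard the zero terms, and suppose that $k\ge1$ terms remain. For each of them, $d_a=\|p_a-z\|<R_a$. Put $w_a=R_a^{-2}$ and $w=\sum_aw_a$. Then

$$\begin{aligned}
2(k-1)w&=\sum_{a\ne b}w_aw_b(R_a^2+R_b^2)\le\sum_{a,b}w_aw_b\|p_a-p_b\|^2\\
&=2w\sum_aw_ad_a^2-2\Big\|\sum_aw_a(p_a-z)\Big\|^2\le 2w\sum_a\frac{d_a^2}{R_a^2}.
\end{aligned}$$

Thus $\sum_ad_a/R_a\ge\sum_ad_a^2/R_a^2\ge k-1$, which is the claim. □

We identify each vertex with its position. Multiplying the inequality at $z=j$ by $\widehat y_j$ and summing gives

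$$\sum_a\sum_{j\in V}\widehat y_j\,\varphi_{p_a,R_a}(j)\le s. \tag{6}$$

*Proof of Theorem 3(a):* Put $R_i=(1+1/\epsilon)\widehat C_i$. Scan the vertices in nondecreasing order of $R_i$, and add $i$ to $U$ unless an earlier member of $U$ is within distance $\sqrt2R_i$ of it. The set $U$ has the required stretch.

Any two members $i,\ell$ of $U$ are more than $\sqrt2\max\{R_i,R_\ell\}$ apart, so (6) applies to $U$. If $R_i>0$, then

$$\sum_j\widehat y_j\,\varphi_{i,R_i}(j)\ge\sum_j\widehat x_{ij}\Big(1-\frac{c_{ij}}{R_i}\Big)=\frac1{1+\epsilon}.$$

If $R_i=0$, then $\widehat C_i=0$ and the left side is at least 1. Hence $|U|\le(1+\epsilon)s$. □

*Proof of Theorem 3(b):* Let $T$ be a median set attaining $D_{s+1}$. If it occupies at most $s$ distinct positions, then $D_s=D_{s+1}$ and the inequality holds. Otherwise $T$ consists of $s+1$ distinct points. Assign every vertex to a nearest point of $T$. For $t\in T$, let $A_t$ be the set of vertices assigned to $t$, let $\delta_t=c(t,T\setminus\{t\})$, and put

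$$E_t=\sum_{i\in A_t}(\widehat C_i+c_{it}).$$

Then $\sum_tE_t=\widehat D+D_{s+1}$. The radii $R_t=\delta_t/\sqrt2$ satisfy the hypothesis of Lemma 8. For each $i\in A_t$, the triangle inequality gives

$$\sum_j\widehat y_j\,\varphi_{t,R_t}(j)\ge\sum_j\widehat x_{ij}\Big(1-\frac{c_{tj}}{R_t}\Big)\ge1-\frac{\sqrt2\,(\widehat C_i+c_{it})}{\delta_t}.$$

Averaging over $i\in A_t$, summing over $t$, and applying (6), we obtain

$$\sum_{t\in T}\frac{\sqrt2\,E_t}{|A_t|\,\delta_t}\ge1 .$$

So some $t$ has $|A_t|\delta_t\le\sqrt2(\widehat D+D_{s+1})$. Removing this median increases the total distance by at most $|A_t|\delta_t$, which proves the inequality.

For sharpness we use the Euclidean form of the standard star example. Take a regular simplex with $s+1$ corners and circumradius 1. Its side is $\sigma=\sqrt{2(s+1)/s}\le2$. Place $N$ vertices at each corner and one at the center, so that $D_{s+1}\le1$.

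Putting weight $1-1/s$ at each corner and $1/s$ at the center gives a fractional solution of size $s$ with $\widehat D\le N(s+1)/s+1$. A set of $s$ medians either avoids the center and misses a corner, or uses the center and misses two corners. Hence $D_s\ge N\min\{\sigma,2\}=N\sigma$.

Letting $N\to\infty$ shows that the coefficient of $\widehat D$ must be at least $\sqrt{2s/(s+1)}$, which tends to $\sqrt2$ as $s\to\infty$. □

## 5 Conclusions

We have determined the optimal stretch exactly for $\epsilon\le1/6$ and asymptotically for $\epsilon\to\infty$. The range in between is open. Lemmas 4 and 5 suggest the conjecture

$$\gamma(\epsilon)=\max\Big\{1+\frac1\epsilon,\ 2+\frac2{1+2\epsilon}\Big\},$$

under which the formula $\gamma(\epsilon)=1+1/\epsilon$ would hold up to $\epsilon=1/2$.

The problem posed in [9], the worst-case ratio $D_s/\widehat D$ in Euclidean space, also remains open. Theorem 3(b) shows that its supremum over all dimensions is at least $\sqrt2$, and that an instance can exceed $\sqrt2$ by a fixed amount only if $D_{s+1}$ is a fixed fraction of $\widehat D$.
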